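# Cramér Type Moderate Deviation Theorems with the Optimal Range for Weakly Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be centered, weakly dependent random variables with bounded moments of order $q>2$ and unknown covariances. The published self-normalized Cramér type theorems for general mixing or moment contracting sequences stop at $x=O(n^{1/6})$. We determine how far the range can be extended by any statistic. Under geometric strong mixing, we construct a scale invariant statistic whose tail is asymptotic to the normal tail for $x=o(n^{1/2-1/q}(\log n)^{-1+1/q})$. No statistic with the correct local sensitivity to the mean does better, even for stationary $\beta$-mixing sequences. Under geometric moment contraction the logarithm disappears. When the dependence decays like $\exp(-am^\tau)$, the optimal exponent is $\min\{1/2-1/q,\tau/2\}$. The main tool is a decoupling inequality which compares the law of suitably spaced blocks with product measures on all events, however rare.

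**Keywords.** Moderate deviation, self-normalization, strong mixing, decoupling, winsorization.

## 1. Introduction

Let $X_1,\dots,X_n$ be random variables with $\mathbb EX_i=0$ and finite variances. Write
$$S_n=\sum_{i=1}^nX_i,\qquad V_n^2=\sum_{i=1}^nX_i^2,\qquad B_n^2=\mathbb ES_n^2,$$
and let $\bar\Phi=1-\Phi$ be the standard normal tail. Since $B_n$ is unknown in practice, inference on the mean rests on statistics such as the self-normalized sum $S_n/V_n$. For i.i.d. variables with a finite third moment, Jing, Shao and Wang (2003), sharpening Shao (1999), proved that
$$\frac{\mathbb P(S_n\ge xV_n)}{\bar\Phi(x)}=1+O\Big(\frac{(1+x)^3}{\sqrt n}\Big),\qquad 0\le x\le cn^{1/6}.\tag{1.1}$$
Under a fourth moment, Wang (2011) reached $x=o(n^{1/4})$ with a correction factor that involves the unknown skewness. The range matters because an approximation valid up to $x$ calibrates about $e^{x^2/2}$ simultaneous tests; see Fan, Hall and Yao (2007).

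Suppose now that the observations are dependent, and that the dependence at lag $m$ decays like $\exp(-am^\tau)$. Chen, Shao, Wu and Xu (2016) studied self-normalized block sums. For $\tau=1$ their interlaced statistic, which discards half of the sample, reaches the order $n^{1/8}$. Gao, Shao and Shi (2022) kept all blocks and applied their theorem for general self-normalized sums. For $\tau=1$ they obtained the order $n^{1/12}(\log n)^{-1/2}$ under $\beta$-mixing and $n^{1/10}$ under geometric moment contraction (GMC).

Recently Jirak (2026) obtained the error in (1.1) for $x\le cn^{\tau/(4+2\tau)}$. His result concerns a studentized sum of a stationary functional of i.i.d. variables with more than three moments. Zhang, Liu and Zhang (2026) proved an analogue of (1.1) under local dependence. Thus the range $n^{1/6}$ has been reached in the most favorable cases.

These works leave a basic question open. How far can a normal approximation hold for dependent data if the statistic may be chosen freely? There are two obstacles. The first is the skewness, which stops the self-normalized sum at $n^{1/6}$. The second is that a coupling with independent blocks, such as that of Berbee (1987), has an additive error. With gaps of length $g$ this error is about $\exp(-ag^\tau)$, so the coupling says nothing about rarer events.

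We answer the question by removing both obstacles. Under geometric strong mixing and $q>2$ moments, we construct a scale invariant statistic $T_n$, not depending on $q$, such that
$$\frac{\mathbb P(T_n\ge x)}{\bar\Phi(x)}=1+O\Big(\frac{(1+x)(\log n)^3}{\sqrt n}+\frac{(1+x)^q(\log n)^{q-1}}{n^{q/2-1}}\Big)\tag{1.2}$$
for $0<x\le cn^{1/2-1/q}(\log n)^{-1+1/q}$. We prove that this range, including the power of the logarithm, is optimal among all statistics. For $0<\tau\le1$ the optimal exponent is $\min\{1/2-1/q,\tau/2\}$. It exceeds $\tau/(4+2\tau)$ for every $q>3$ and every such $\tau$.

Several of our ingredients have precedents.

- Our blocks form a Cantor-like set. Merlevède, Peligrad and Rio (2009, 2011) introduced such sets to factorize Laplace transforms and prove Bernstein inequalities. We show that they yield a comparison of the entire joint law with product measures.
- Our statistic is a winsorized form of the signed root of the empirical likelihood ratio of Owen (1988); see Mykland (1995) for its dual form and Kitamura (1997) for its use with blocks. The damping of large values is in the spirit of Catoni (2012).
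- Our lower bounds use rare large values to offset a shift of the mean, an idea that goes back to Bahadur and Savage (1956).

Section 2 states the decoupling inequality and the general moderate deviation theorem. Section 3 determines the optimal ranges under mixing and under GMC. Section 4 treats simultaneous confidence intervals. The theorems are proved in Section 5, and two auxiliary propositions are proved in the Appendix.

## 2. Main Results

We assume that for some $q>2$ and $\mu_1,\mu_2>0$,
$$\mathbb EX_i=0,\qquad \|X_i\|_q\le\mu_1,\qquad \mathbb E\Big(\sum_{i=s+1}^{s+t}X_i\Big)^2\ge\mu_2^2\,t\tag{2.1}$$
for all $i,t\ge1$ and $s\ge0$. Stationarity is not required.

Lipschitz constants always refer to the $\ell^1$ norm. Our dependence condition is of the type introduced by Doukhan and Louhichi (1999). There are $a_1,a_2>0$ and $0<\tau\le1$ such that
$$\big|\operatorname{Cov}\big(F_1(X_{i_1},\dots,X_{i_u}),F_2(X_{j_1},\dots,X_{j_v})\big)\big|\le a_1uv\,e^{-a_2(j_1-i_u)^\tau}\tag{2.2}$$
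whenever $i_1<\dots<i_u<j_1<\dots<j_v$ and $F_1,F_2$ are $1$-Lipschitz functions bounded by $1$ in absolute value.

Choose a number of blocks $k=2^\kappa$, with $\kappa$ a positive integer, such that
$$k\le n^\tau/(\log n)^6.\tag{2.3}$$
Put
$$g=\Big\lfloor\frac n{k(\log n)^2}\Big\rfloor,\qquad l=\Big\lfloor\frac nk\Big\rfloor-\kappa g.$$
Let $\nu(j)$ be the largest power of two dividing $j$. Starting from the index $1$, lay out intervals $H_1,\dots,H_k$ of length $l$, leaving $\nu(j)g$ indices between $H_j$ and $H_{j+1}$. The gaps are thus $g,2g,g,4g,g,2g,g,8g,\dots$. Their total length is $\kappa kg/2$, so the blocks lie in $\{1,\dots,n\}$. They contain all but a fraction $O(1/\log n)$ of the sample. Set
$$Y_j=\sum_{i\in H_j}X_i.$$

**Theorem 2.1.** *Assume (2.2) and (2.3), and let $r>0$. There is $n_0$, depending only on $r,a_1,a_2,\tau$, with the following property. If $n\ge n_0$ and each $f_j$ is an $n^r$-Lipschitz function of $(X_i)_{i\in H_j}$ with values in $[0,1]$, then*
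$$\Big|\mathbb E\prod_{j=1}^kf_j-\prod_{j=1}^k\mathbb Ef_j\Big|\le\prod_{j=1}^k\big(\mathbb Ef_j+n^{-r}\big)-\prod_{j=1}^k\mathbb Ef_j.\tag{2.4}$$

The error in (2.4) sits inside the product, so it amounts to a small change of the marginal laws. To make this precise, let $\mathcal G=n^{-2}\mathbb Z\cap[-n,n]$. Clip $Y_j$ to $[-n,n]$ and round it at random, without bias, to one of the two neighboring points of $\mathcal G$. Do this independently for each $j$ given the data, and call the result $W_j$. Let $P^*$ be the product of the laws of $W_1,\dots,W_k$.

**Corollary 2.1.** *Assume (2.2) and (2.3), and let $n$ be large. There is a product measure $\widetilde P$, obtained by mixing each marginal of $P^*$ with a proportion at most $n^{-2}$ of the uniform law on $\mathcal G$, such that for every $E\subset\mathcal G^k$,*
$$2P^*(E)-\Big(1+\frac2n\Big)\widetilde P(E)\le\mathbb P\big((W_1,\dots,W_k)\in E\big)\le\Big(1+\frac2n\Big)\widetilde P(E).\tag{2.5}$$

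Hence a relative error theorem for independent variables that holds under both $P^*$ and $\widetilde P$ passes to the dependent blocks, with no further restriction on the range.

We next define the statistic. Let $\psi(u)=\max\{-1,\min\{u,1\}\}$ be the winsorizing function. For $y\in[-\infty,\infty]^k$, with the convention $\log0=-\infty$, put
$$\Lambda(y)=\sup_{t>0}\sum_{j=1}^k\log\big(1+\psi(ty_j)\big).$$
With $Y=(Y_1,\dots,Y_k)$, define
$$T_n=\sqrt{2\Lambda(Y)}-\sqrt{2\Lambda(-Y)}.\tag{2.6}$$
The function $\Lambda$ is scale invariant and nondecreasing in each coordinate. Since $\log(1+\psi(u))\le u$, at most one term of (2.6) is nonzero. Therefore $\{T_n\ge x\}=\{\Lambda(Y)\ge x^2/2\}$ for $x>0$.

If $\log(1+\psi(u))$ were replaced by $u-u^2/2$, then $T_n$ would be the block-normalized sum $\sum Y_j/(\sum Y_j^2)^{1/2}$. The skewness correction for that sum comes from the cubic term in $e^{u-u^2/2}=1+u-u^3/3+\cdots$. Near the origin, $1+\psi(u)$ has no terms beyond the linear one.

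Write
$$\lambda_n=(\log n)^{1/\tau},\qquad x_n^*=n^{1/2-1/q}\,\lambda_n^{-1+1/q}.$$

**Theorem 2.2.** *Assume (2.1)–(2.3), and let $0<\epsilon<1/2$.*

*(i) There are positive constants $A$ and $c$, depending only on $q,\tau,a_1,a_2,\mu_1,\mu_2,\epsilon$, such that for $n,k\ge A$,*
$$\Big|\frac{\mathbb P(T_n\ge x)}{\bar\Phi(x)}-1\Big|\le A\Big\{\frac{1+x}{\sqrt k}+\Big(\frac{1+x}{x_n^*}\Big)^q\Big\}\tag{2.7}$$
*uniformly for $0<x\le\min\{cx_n^*,k^{1/2-\epsilon}\}$. The same bound holds for $\mathbb P(T_n\le-x)$.*

*(ii) Let $x_n\to\infty$, $x_n=o(x_n^*)$, $x_n\le k^{1/2-\epsilon}$ and $|h|\le1$. If $T_n$ is computed from the shifted observations $X_i+hB_n/(nx_n)$, then*
$$\mathbb P(T_n\ge x_n)/\bar\Phi(x_n)\to e^h.$$

Since $\bar\Phi(x-h/x)/\bar\Phi(x)\to e^h$, part (ii) says that $T_n$ responds to a small mean $\mu$ as an $N(n\mu/B_n,1)$ variable would. Taking $\tau=1$ and the largest $k$ allowed by (2.3) gives (1.2).

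## 3. Applications to Weakly Dependent Random Variables

To compare $T_n$ with arbitrary statistics, we use the following notion.

**Definition 3.1.** A sequence $x_n\to\infty$ is *attainable* for a class $\mathcal C$ of centered sequences if there are Borel functions $U_n$ of $n$ observations such that:

(a) $\limsup_n\sup_{\mathcal C}\mathbb P(U_n\ge x_n)/\bar\Phi(x_n)\le1$;

(b) for each $h\in(0,1]$, if the observations are i.i.d. $N(h/(x_n\sqrt n),1)$, then $\liminf_n\mathbb P(U_n\ge x_n)/\bar\Phi(x_n)\ge e^h$.

Condition (a) is the upper half of a Cramér type theorem. Condition (b) excludes statistics that ignore the mean, and it is imposed only on independent Gaussian data.

In this section we fix $\mu_2<1$ and $\mu_1>\|Z\|_q$, where $Z\sim N(0,1)$. Standard Gaussian white noise then satisfies (2.1) with room to spare.

### 3.1. Cramér type moderate deviation under mixing

Let $\mathcal F_t=\sigma(X_i:i\le t)$ and $\mathcal F^t=\sigma(X_i:i\ge t)$. The mixing coefficients are
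$$\alpha(m)=\sup_t\sup_{E\in\mathcal F_t,\,F\in\mathcal F^{t+m}}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,$$
$$\beta(m)=\sup_t\mathbb E\sup_{F\in\mathcal F^{t+m}}|\mathbb P(F\mid\mathcal F_t)-\mathbb P(F)|.$$
Let $\mathcal C_\alpha$ consist of all sequences satisfying (2.1) and $\alpha(m)\le a_1e^{-a_2m^\tau}$ for $m\ge1$. Let $\mathcal C_\beta\subset\mathcal C_\alpha$ consist of the stationary ones for which $\beta(m)$ obeys the same bound. The covariance in (2.2) is at most $4\alpha(j_1-i_u)$, so Theorem 2.2 applies uniformly over $\mathcal C_\alpha$.

**Theorem 3.1.** *Let $\mathcal C$ be $\mathcal C_\alpha$ or $\mathcal C_\beta$, and let $x_n\to\infty$.*

*(i) If $\tau>1-2/q$, and in particular if $\tau=1$, then $x_n$ is attainable if and only if*
$$x_n=o\big(n^{1/2-1/q}(\log n)^{-(q-1)/(q\tau)}\big).$$

*(ii) If $\tau\le1-2/q$, then $x_n$ is attainable if $x_n\le n^{\tau/2-\epsilon}$ for some $\epsilon>0$, and only if $x_n=O(n^{\tau/2})$.*

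*In both sufficiency statements one may take $U_n=T_n$, with the largest $k$ allowed by (2.3).*

### 3.2. Cramér type moderate deviation under geometric moment contraction

Let $X_i=G_i(\dots,\varepsilon_{i-1},\varepsilon_i)$, where the $\varepsilon_i$ are i.i.d. Let $X_i^{(m)}$ be obtained by replacing $\varepsilon_t$, $t\le i-m$, with independent copies. The GMC condition is
$$\sup_i\|X_i-X_i^{(m)}\|_q\le a_1e^{-a_2m^\tau},\qquad m\ge1.\tag{3.1}$$

**Theorem 3.2.** *For the class of causal processes satisfying (2.1) and (3.1), Theorems 2.2 and 3.1 hold with $x_n^*$ replaced by $n^{1/2-1/q}$.*

**Remark 3.1.** The two dependence conditions thus have different optimal ranges. Mixing permits a run of about $\lambda_n$ equally large observations, whereas contraction in $L^q$ forces a large value to decay.

**Remark 3.2.** In case (ii) we determine only the exponent of the optimal range. Also, the gain over Jirak (2026) lies in the range and in the assumptions. At fixed $x$ his error $n^{-1/2}$ is smaller than ours, and his statistic uses every observation.

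## 4. Application to Simultaneous Confidence Intervals

Suppose we observe $\mathbf Z_i=\boldsymbol\theta+\mathbf X_i\in\mathbb R^p$ for $1\le i\le n$. Assume that each coordinate of $(\mathbf X_i)$ satisfies (2.1) and (2.2) with common constants. The dependence between coordinates is arbitrary.

Let $T_{n,j}(u)$ be the statistic (2.6) computed from $Z_{1j}-u,\dots,Z_{nj}-u$, with the largest $k$ allowed by (2.3). It is nonincreasing in $u$. Hence, for $\alpha\in(0,1)$, the set
$$I_j=\{u:|T_{n,j}(u)|<z\},\qquad z=\Phi^{-1}\big(1-\alpha/(2p)\big),$$
is an interval.

**Theorem 4.1.** *If $\tau>1-2/q$ and $\log(2p/\alpha)=o\big(n^{1-2/q}\lambda_n^{-2+2/q}\big)$, then*
$$\sum_{j=1}^p\mathbb P(\theta_j\notin I_j)=(1+o(1))\,\alpha.$$
*In particular, the simultaneous coverage is at least $1-(1+o(1))\alpha$. Under (3.1) the factor involving $\lambda_n$ may be omitted.*

For comparison, Chen et al. (2016) allow $\log p=o(n^{1/4})$ under GMC. Gao et al. (2022) allow $\log p=o(n^{1/3})$ for independent data, and Zhang et al. (2026) allow the same under local dependence.

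## 5. Proofs

Below, $C$ denotes a positive constant that depends only on the parameters of the statement being proved, and $n$ is sufficiently large.

### 5.1. Proof of Theorem 2.1 and Corollary 2.1

Put $\delta=n^{-r-1}$ and $p_j=\mathbb Ef_j$. For a set $I$ of block indices, write
$$P_I=\mathbb E\prod_{j\in I}f_j,\qquad p_I=\prod_{j\in I}p_j.$$
We show by induction on $i\le\kappa$ that every dyadic interval $I$ of size $2^i$ satisfies
$$|P_I-p_I|\le\prod_{j\in I}(p_j+i\delta)-p_I.\tag{5.1}$$
This is trivial for $i=0$.

Let $I$ have size $2^{i+1}$, with halves $I'$ and $I''$. The last index of $I'$ is an odd multiple of $2^i$, so the two groups of blocks are separated by $2^ig$ observations. Since $\tau\le1$ and $kg\ge n/(2\log^2n)$, condition (2.3) gives
$$(2^ig)^\tau\ge\frac{2^i}k(kg)^\tau\ge2^{i-1}(\log n)^4.$$
The products over $I'$ and $I''$ are $n^r$-Lipschitz, because their factors lie in $[0,1]$ and depend on disjoint variables. By (2.2), uniformly in $i$,
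$$|P_I-P_{I'}P_{I''}|\le a_1n^{2r+2}\exp\{-a_22^{i-1}(\log n)^4\}\le\delta^{|I|}.$$
The induction hypothesis gives
$$|P_{I'}P_{I''}-p_I|\le\big(p_{I'}+|P_{I'}-p_{I'}|\big)\big(p_{I''}+|P_{I''}-p_{I''}|\big)-p_I\le\prod_{j\in I}(p_j+i\delta)-p_I.$$
Finally,
$$\prod_{j\in I}(p_j+i\delta)+\delta^{|I|}\le\prod_{j\in I}\big(p_j+(i+1)\delta\big).$$
This proves (5.1). Since $\kappa\delta\le n^{-r}$, (2.4) follows.

For the corollary, fix $w\in\mathcal G^k$. The conditional probability of $\{W_j=w_j\}$ given the data is an $n^2$-Lipschitz function of block $j$. Let $p_j(\cdot)$ be the law of $W_j$, and put
$$\widetilde p_j(\cdot)=\frac{p_j(\cdot)+n^{-6}}{1+|\mathcal G|n^{-6}},\qquad\widetilde P=\bigotimes_j\widetilde p_j.$$
Note that $|\mathcal G|n^{-6}\le n^{-2}$. Theorem 2.1 with $r=6$ gives
$$|\mathbb P(W=w)-P^*(w)|\le(1+n^{-2})^k\widetilde P(w)-P^*(w).$$
Sum over $w\in E$ and use $(1+n^{-2})^k\le1+2/n$. ∎

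### 5.2. Proof of Theorem 2.2

We use two propositions, proved in the Appendix. The first concerns independent variables and tolerates arbitrary small changes of their laws. We write $\|\cdot\|$ for the total variation norm.

**Proposition 5.1.** *Let $x>0$. Let $\xi_1,\dots,\xi_k$ be independent, with $|\xi_j|\le1/(6(1+x))$ and $\sum\mathbb E\xi_j^2=1$. Let $\eta_1,\dots,\eta_k$ be independent with values in $[-\infty,\infty]$. Put*
$$\omega_j=\mathbb E\xi_j,\quad\omega=\sum|\omega_j|,\quad\gamma=\sum\mathbb E|\xi_j|^3,\quad D=\sum\|\mathcal L(\eta_j)-\mathcal L(\xi_j)\|,$$
*and $\rho=(1+x)\gamma+\omega+D$. There is an absolute constant $c_0>0$ such that, if $\rho\le c_0$ and $x\omega\le2$, then*
$$\mathbb P\big(\Lambda(\eta)\ge x^2/2\big)=\bar\Phi(x)\prod_{j=1}^k(1+x\omega_j)\,\big(1+O(\rho)\big),$$
*with an absolute implied constant.*

Set
$$b=\frac{\mu_2\sqrt n}{24(1+x)},\qquad\Theta=\frac{1+x}{\sqrt k}+\Big(\frac{1+x}{x_n^*}\Big)^q.$$

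**Proposition 5.2.** *Under (2.1)–(2.3), we have $B_n^2\le Cn$ and $\sum\mathbb EY_j^2=B_n^2+o(n)$. For large $k$, all $j$ and $0<x\le\min\{x_n^*,k^{1/2-\epsilon}\}$,*
$$k\,\mathbb E\big[Y_j^2\mathbf 1(|Y_j|>b)\big]\le Cb^2\Theta,\qquad\mathbb E\big[|Y_j|^3\mathbf 1(|Y_j|\le b)\big]\le Clb\,\Theta.\tag{5.2}$$
*Under (3.1) the same holds with $x_n^*$ replaced by $n^{1/2-1/q}$.*

We prove both parts of the theorem together. Let the observations be $X_i+\mu$, where $\mu=0$ in part (i), and $x=x_n$, $\mu=hB_n/(nx)$ in part (ii). We keep the notation $Y_j$ for the centered block sums. In both cases
$$|l\mu|\le Cb/k\qquad\text{and}\qquad|l\mu|\le C\sqrt{l/k}.$$
In part (i), $\Theta$ can be made as small as we wish by the choice of $c$ and $A$. In part (ii), $\Theta\to0$.

*Reduction to product measures.* Condition (2.2) is invariant under shifts, so Corollary 2.1 applies to the roundings $W_j$ of $Y_j+l\mu$. For $w\in\mathcal G$, put $w^\pm=w\pm n^{-2}$ if $|w|<n$, and $w^\pm=\pm\infty$ if $|w|=n$. Then $W_j^-\le Y_j+l\mu\le W_j^+$. Let
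$$E^\pm=\{w\in\mathcal G^k:\Lambda(w_1^\pm,\dots,w_k^\pm)\ge x^2/2\}.$$
By (2.5) and the monotonicity of $\Lambda$,
$$2P^*(E^-)-(1+2/n)\widetilde P(E^-)\le\mathbb P(T_n\ge x)\le(1+2/n)\widetilde P(E^+).\tag{5.3}$$

*Verification of the hypotheses of Proposition 5.1.* Fix a sign, and set
$$\zeta_j=W_j^\pm\mathbf 1(|Y_j|\le b),\qquad s_n^2=\sum_j\mathbb E\zeta_j^2,$$
where $\zeta_j=0$ if $|Y_j|>b$. On $\{|Y_j|\le b\}$ we have $|\zeta_j-Y_j-l\mu|\le2n^{-2}$. Thus $|\zeta_j|\le2b$, and (5.2) yields
$$\sum_j\mathbb E(\zeta_j-Y_j)^2\le Cn\Theta,\qquad\sum_j|\mathbb E\zeta_j-l\mu|\le Cb\Theta,\qquad\sum_j\mathbb E|\zeta_j|^3\le Cnb\Theta.$$
The first bound, together with $\sum\mathbb EY_j^2\ge\mu_2^2kl$, gives $s_n\ge\mu_2\sqrt n/2$. It also gives $s_n/B_n\to1$ when $\Theta\to0$.

Let the $\xi_j$ be independent, with the laws of $\zeta_j/s_n$. Then $|\xi_j|\le1/(6(1+x))$, and
$$(1+x)\gamma\le C\Theta,\qquad(1+x)\sum_j|\omega_j-l\mu/s_n|\le C\Theta.\tag{5.4}$$
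Take $\eta_j=w_j^\pm/s_n$, where $w$ has law $P^*$ or $\widetilde P$. In either case
$$D\le2\sum_j\mathbb P(|Y_j|>b)+2kn^{-2}\le C\Theta.$$

*Conclusion.* In part (i), (5.4) gives $(1+x)\omega\le C\Theta$. By Proposition 5.1 and scale invariance, each of $P^*(E^-)$, $\widetilde P(E^-)$ and $\widetilde P(E^+)$ equals $\bar\Phi(x)(1+O(\Theta))$. Now (5.3) gives (2.7). For the lower tail, replace $X_i$ by $-X_i$.

In part (ii), $xkl\mu/s_n\to h$. Hence (5.4) gives
$$x\sum_j\omega_j\to h,\qquad x\omega\to|h|,\qquad x\max_j|\omega_j|\to0.$$
Therefore $\rho\to0$ and $\prod(1+x\omega_j)\to e^h$. The three probabilities are all $(e^h+o(1))\bar\Phi(x)$, and (5.3) completes the proof. ∎

### 5.3. Proof of Theorem 3.1

The largest admissible $k$ is at least $n^\tau/(2\log^6n)$. In both sufficiency statements we therefore have $x_n=o(x_n^*)$, and $x_n\le k^{1/2-\epsilon'}$ for some $\epsilon'>0$. Theorem 2.2 then gives (a) and (b).

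Conversely, let $x_n$ be attained for $\mathcal C_\beta$ by statistics $U_n$. We show that $x_n=o(x_n^*)$ and $x_n=O(n^{\tau/2})$, whatever the value of $\tau$.

Let the $Z_i$ be i.i.d. standard normal. Let the $\eta_i$ be i.i.d. marks, independent of the $Z_i$, with $\mathbb P(\eta_i\ne0)=\pi_n$. Both of our examples are stationary sequences of the form
$$X_i=F(Z_i,\eta_i,\dots,\eta_{i-m_0+1}).$$
Replacing the marks up to time $t$ by independent copies produces a copy of $(X_i)_{i>t}$ that is independent of $\mathcal F_t$. It differs from the original with probability at most $2m_0\pi_n$. Consequently
$$\beta(m)\le2m_0\pi_n\quad(m\ge1),\qquad\beta(m)=0\quad(m\ge m_0).\tag{5.5}$$

*Short runs of large values.* Suppose that $x_n\ge c_1x_n^*$ along a subsequence, for some $c_1>0$. Fix $h\in(0,1]$. Take Bernoulli marks, and let
$$\pi_n=\frac h{2n},\qquad m_0=\Big\lfloor\Big(\frac{\log n}{2a_2}\Big)^{1/\tau}\Big\rfloor,\qquad X_i=Z_i-\frac{2\sqrt n}{x_nm_0}\sum_{t=0}^{m_0-1}(\eta_{i-t}-\pi_n).$$
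For $m\le m_0$, (5.5) gives $\beta(m)\le a_1n^{-1/2}\le a_1e^{-a_2m^\tau}$. The sequence is centered, and $\operatorname{Var}S_t\ge t$.

A binomial variable with mean $m_0\pi_n\le1$ has $q$th absolute central moment at most $Cm_0\pi_n$. Thus
$$\mathbb E|X_i-Z_i|^q\le Ch\,n^{q/2-1}m_0^{1-q}x_n^{-q}\le Ch\,c_1^{-q}.$$
For a small enough fixed $h$, the sequence therefore belongs to $\mathcal C_\beta$.

All $n+m_0-1$ marks that affect the sample vanish with probability $(1-\pi_n)^{n+m_0-1}\to e^{-h/2}$. Given this event, the sample is i.i.d. $N(h/(x_n\sqrt n),1)$. By (b),
$$\mathbb P(U_n\ge x_n)\ge\big(e^{h/2}-o(1)\big)\bar\Phi(x_n),$$
which contradicts (a). Hence $x_n=o(x_n^*)$.

*One long run.* Here a single innovation determines the whole sample, as in an example of Jirak (2026). We now know that $x_n\le\sqrt n$. Under the Gaussian law in (b) with $h=1$, the event $\{U_n\ge x_n\}$ has probability at least $e^{-n}$. The complement of $[-n,n]^n$ has smaller probability. So there is $z\in[-n,n]^n$ with $U_n(z)\ge x_n$.

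Take $m_0=n$ and $\pi_n=\exp(-2qa_2n^\tau)$. Let the marks equal $1$ and $-1$ with probability $\pi_n/2$ each. If there is a nonzero mark in $(i-n,i]$, let $t$ be the position of the latest one and put $X_i=\eta_tz_{i-t+1}$. Otherwise put $X_i=Z_i$. This sequence is symmetric, and
$$\|X_i-Z_i\|_q\le Cn(n\pi_n)^{1/q}\le Cn^2e^{-2a_2n^\tau}.\tag{5.6}$$
The differences $X_i-Z_i$ are centered and $(n-1)$-dependent. A sum of $t$ of them has variance at most $2nt\|X_1-Z_1\|_2^2=o(1)\,t$. Together with (5.5), this shows that the sequence belongs to $\mathcal C_\beta$.

The sample equals $z$ with probability at least $\frac12\pi_n(1-\pi_n)^{n-1}\ge\pi_n/4$. By (a), $\bar\Phi(x_n)\ge\pi_n/8$, and so $x_n=O(n^{\tau/2})$. ∎

### 5.4. Proofs of Theorems 3.2 and 4.1

Assume (3.1). In the second argument of the covariance in (2.2), replace the innovations up to time $i_u$ by independent copies. This bounds the covariance by $va_1e^{-a_2(j_1-i_u)^\tau}$, so (2.2) holds. By the last sentence of Proposition 5.2, Section 5.2 applies with $n^{1/2-1/q}$ in place of $x_n^*$.

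For necessity, use the first example of Section 5.3 with $m_0=1$. It is i.i.d., and it gives $x_n=o(n^{1/2-1/q})$. In the second example, with innovations $(Z_i,\eta_i)$, the left side of (3.1) is at most $2\|X_1-Z_1\|_q$ and vanishes for $m\ge n$. So (3.1) follows from (5.6). This proves Theorem 3.2.

For Theorem 4.1, note that $z^2\le2\log(2p/\alpha)$. Theorem 2.2(i), or Theorem 3.2, gives
$$\mathbb P(\theta_j\notin I_j)=2\bar\Phi(z)(1+o(1))$$
uniformly in $j$. Sum over $j$. ∎

## Appendix A. Proof of Propositions

We use the Berry–Esseen and Rosenthal inequalities for independent summands (see Petrov, 1995). We also use Bennett's inequality in the following form. If $R$ is a sum of independent centered variables bounded by $B$, and $\operatorname{Var}R\le v$, then
$$\mathbb P(|R|\ge y)\le2\big(ev/(By)\big)^{y/B}.$$

### A.1. Proof of Proposition 5.1

We adapt the conjugate method of Jing et al. (2003) and Gao et al. (2022). All constants in this subsection are absolute.

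Put $a=x^2/2$. If $|y_j|\le1/(6x)$ and $0\le t\le3x$, no winsorization occurs in $\Lambda(y)$. For such $y$ and $t$, write
$$L(t)=\sum_j\log(1+ty_j),\qquad K(t)=L(t)-tL'(t)=\sum_j\chi(ty_j),$$
where $\chi(u)=\int_0^uv(1+v)^{-2}dv$. On $[-1/2,1/2]$ the function $\chi$ is convex, and
$$2u^2/9\le\chi(u)\le2u^2,\qquad\chi(u)=u^2/2+O(|u|^3).$$

**Lemma A.1.** *Suppose also that $\sum y_j^2>1/4$, $0<a'\le a$ and $\Lambda(y)\ge a'$. Then $L(t_*)\ge a'$ for some $t_*\in(0,3x)$, and*
$$a'-L(t)\le(K(t)-a')^2/a',\qquad0<t\le3x.$$

*Proof.* Since $K(0)=0$ and $K(3x)\ge2x^2\sum y_j^2>a$, there is $t_*\in(0,3x)$ with $K(t_*)=a'$. The function $t\mapsto\sum\log(1+\psi(ty_j))$ is concave on $[0,\infty)$, and its tangent at $t_*$ is $a'+tL'(t_*)$.

If $L'(t_*)<0$, this function would attain its maximum in $[0,t_*]$, and the maximum would be less than $a'$. Hence $L'(t_*)\ge0$, and so $L(t_*)\ge a'$.

Let $F(t)=(L(t)-a')/t$. Then $F(t_*)\ge0$ and $F'(t)=(a'-K(t))/t^2$. As $K$ is nondecreasing,
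$$a'-L(t)\le t\,\big(F(t_*)-F(t)\big)\le|K(t)-a'|\,|1-t/t_*|.$$
By convexity, $K(t)/t$ is nondecreasing. Thus $t/t_*$ lies between $1$ and $K(t)/a'$, which proves the claim. ∎

From now on $y=\xi$. Steps 1–3 prove the proposition for $\eta=\xi$, and Step 4 treats general $\eta$.

*Step 1: the sum of squares.* Let $V^2=\sum\xi_j^2$ and $b_0=1/(6(1+x))$. Apply Bennett's inequality with $B=b_0^2$ and $v=b_0\gamma$. For small $c_0$,
$$\mathbb P(|V^2-1|>1/2)\le2(12e\rho)^{18(1+x)^2}\le C\rho\,\bar\Phi(x).\tag{A.1}$$

*Step 2: the main term.* For $0\le t\le3x$, put
$$M(t)=\mathbb Ee^{L(t)}=\prod_j(1+t\omega_j).$$
It is bounded above and below by positive constants, because $x\omega\le2$ and $|t\omega_j|\le1/2$. Let $\mathbb P_t$ have density $e^{L(t)}/M(t)$. Under $\mathbb P_t$ the $\xi_j$ remain independent, and the $j$th density factor is $1+O(t|\xi_j|+t|\omega_j|)$. Since $|\omega_j|\mathbb E\xi_j^2\le\mathbb E|\xi_j|^3$,
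$$\mathbb E_tK(t)=\tfrac12t^2\big(1+O(t\gamma)\big).$$
By continuity, there is $t_0=x(1+O(\rho))\in[x/2,2x]$ with $\mathbb E_{t_0}K(t_0)=a$. Write $Q=\mathbb P_{t_0}$.

We have $\mathbb E_QL'(t_0)=\sum\omega_j/(1+t_0\omega_j)$, and hence $\mathbb E_QL(t_0)=a+O(x\omega)$. Taylor expansion gives
$$\operatorname{Var}_Q\log(1+t_0\xi_j)=t_0^2\,\mathbb E\xi_j^2+O\big(x^3\mathbb E|\xi_j|^3+x^2\omega_j^2\big).\tag{A.2}$$
The third absolute central moments of these summands add up to $O(x^3\gamma)$.

By the Berry–Esseen theorem, the $Q$-distribution function of $L(t_0)-a$ is uniformly within $C\gamma$ of that of $\sigma(Z+z_0)$, where $\sigma=x(1+O(\rho))$ and $z_0=O(\omega)$. The function $e^{-u}\mathbf 1(u\ge0)$ has total variation $2$. Therefore
$$\mathbb P(L(t_0)\ge a)=M(t_0)e^{-a}\big\{J(\sigma,z_0)+O(\gamma)\big\},\qquad J(\sigma,z_0)=\int_0^\infty e^{-\sigma z}\Phi'(z-z_0)\,dz.$$
Here $J(x,0)=e^a\bar\Phi(x)\asymp(1+x)^{-1}$. For $|z_0|\le1$,
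$$|\partial_{z_0}J|\le C(1+\sigma)^{-1},\qquad|\partial_\sigma J|\le C(1+\sigma)^{-2}.$$
Also $M(t_0)=M(x)(1+O(\rho))$. Thus
$$\mathbb P(L(t_0)\ge a)=\bar\Phi(x)M(x)\big(1+O(\rho)\big).\tag{A.3}$$

*Step 3: the effect of the supremum.* It remains to bound the probability of
$$\Omega=\{L(t_0)<a\le\Lambda(\xi),\ |V^2-1|\le1/2\}.$$
Put $G=K(t_0)-a$. On $\Omega$ we have $|G|\le24a$, and Lemma A.1 gives $0<a-L(t_0)\le G^2/a$.

Since $\mathbb E\xi_j^2\le1/36$, we can split the indices into sets $I_1,I_2$ with $\sum_{j\in I_i}\mathbb E\xi_j^2\ge1/3$. Then $G=G_1+G_2$, where
$$G_i=\sum_{j\in I_i}\big\{\chi(t_0\xi_j)-\mathbb E_Q\chi(t_0\xi_j)\big\}.$$
Set $\Delta_i=\min\{4G_i^2/a,\,576a\}$. On $\Omega$, we have $0<a-L(t_0)\le\Delta_i$ for at least one $i$.

The part of $L(t_0)$ outside $I_i$ is independent of $(\xi_j)_{j\in I_i}$. By (A.2), its $Q$-variance is at least $x^2/4$. By the Berry–Esseen theorem, it falls in a given interval of length $w$ with $Q$-probability at most $C(w/x+\gamma)$. Changing measure and conditioning on $(\xi_j)_{j\in I_i}$, we obtain
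$$\mathbb P(\Omega)\le Ce^{-a}\sum_{i=1}^2\mathbb E_Q\big[e^{\Delta_i}(\Delta_i/x+\gamma)\big].\tag{A.4}$$

Now $\operatorname{Var}_QG_i\le Cx^3\gamma$, so $\mathbb E_Q\Delta_i\le Cx\gamma$. For $1\le u\le576a$, put $\theta=8\sqrt{u/a}$. Both $\theta$ and the summands of $G_i$ are bounded by absolute constants. Hence
$$\mathbb E_Qe^{\pm\theta G_i}\le e^{C\theta^2x^3\gamma}\le e^{Cux\gamma}.$$
The event $\Delta_i>u$ implies $\theta|G_i|>4u$. For small $c_0$, it follows that
$$Q(\Delta_i>u)\le\frac{\mathbb E_Q\cosh(\theta G_i)-1}{\cosh(4u)-1}\le Cx\gamma\,e^{-3u}.$$
Consequently $\mathbb E_Q[\Delta_ie^{\Delta_i}]\le Cx\gamma$ and $\mathbb E_Qe^{\Delta_i}\le C$. By (A.4),
$$\mathbb P(\Omega)\le C\gamma e^{-a}\le C\rho\,\bar\Phi(x).$$
Together with (A.1) and (A.3), this gives
$$\mathbb P(\Lambda(\xi)\ge a)=\bar\Phi(x)M(x)\big(1+O(\rho)\big).\tag{A.5}$$

*Step 4: changing the marginal laws.* For a set $I$ of $d\ge1$ indices, let $\xi^I$ be $\xi$ with these coordinates deleted. We claim that
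$$\mathbb P\big(\Lambda(\xi^I)\ge a-d\log2\big)\le C^d\,\bar\Phi(x).\tag{A.6}$$
If $2d\log2\ge a$, the right side exceeds $1$ for large $C$.

Otherwise $d\le x^2/2$, and deleting $I$ lowers $V^2$ by at most $1/72$. Define $x'\in(0,x)$ by $x'^2/2=a-2d\log2$. On $\{V^2\ge1/2\}$, Lemma A.1 applies to $\xi^I$ with $a'=a-d\log2$. At the resulting $t_*<3x$, restoring each deleted coordinate costs at most $\log2$. So the event in (A.6) implies that $V^2<1/2$ or $\Lambda(\xi)\ge x'^2/2$.

The hypotheses of (A.5) also hold at $x'$. Hence the probability in (A.6) is at most
$$C\bar\Phi(x')\le C(1+\sqrt d)\,4^d\,\bar\Phi(x),$$
which proves the claim.

Finally, put $\delta_j=\mathcal L(\eta_j)-\mathcal L(\xi_j)$ and expand the product $\bigotimes_j(\mathcal L(\xi_j)+\delta_j)$. Each coordinate contributes at most $\log2$ to $\Lambda$, whatever its value. Therefore (A.6) gives
$$\big|\mathbb P(\Lambda(\eta)\ge a)-\mathbb P(\Lambda(\xi)\ge a)\big|\le\bar\Phi(x)\sum_{I\ne\emptyset}\prod_{j\in I}C\|\delta_j\|\le(e^{CD}-1)\bar\Phi(x).$$
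With (A.5), this completes the proof. ∎

### A.2. Proof of Proposition 5.2

For $R\ge1$, apply (2.2) to $\psi(X_i/R)$ and $\psi(X_{i+m}/R)$, and bound the remainders by (2.1). This gives
$$|\operatorname{Cov}(X_i,X_{i+m})|\le a_1R^2e^{-a_2m^\tau}+CR^{1-q/2}.$$
With $R=e^{a_2m^\tau/4}$ the bound is summable in $m$. Hence
$$\operatorname{Var}\sum_{i\in I}X_i\le C|I|\qquad\text{for every index set }I.\tag{A.7}$$
In particular $B_n^2\le Cn$, and the sum of the omitted observations has variance $o(n)$. Since $g\to\infty$, the covariances between different blocks also total $o(n)$. This proves the first assertion.

**Lemma A.2.** *For every integer $r\ge q$ there is a constant $C$ such that, for $y\ge1$,*
$$\mathbb P(|Y_j|>y)\le C\Big\{\Big(\frac l{y^2}\Big)^r+\frac{l\lambda^{q-1}}{y^q}+\min\big(n^{-r},(n/y)^q\big)\Big\},$$
*where $\lambda=\lambda_n$ in general and $\lambda=1$ under (3.1).*

*Proof.* For centered variables $R_1,\dots,R_N$, put $\Psi=\sum\psi(R_i/y)$. Then
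$$\mathbb P\Big(\Big|\sum R_i\Big|>y\Big)\le y^{-q}\sum\mathbb E|R_i|^q+\mathbb E\Psi^{2r}.$$
We have $|\mathbb E\psi(R_i/y)|\le\mathbb ER_i^2/y^2$ and $\psi(u)^{2r}\le|u|^q$. If the $R_i$ are independent, Rosenthal's inequality therefore gives
$$\mathbb P\Big(\Big|\sum R_i\Big|>y\Big)\le C\Big\{\Big(y^{-2}\sum\mathbb ER_i^2\Big)^r+y^{-q}\sum\mathbb E|R_i|^q\Big\}.\tag{A.8}$$
Here we may assume $\sum\mathbb ER_i^2\le y^2$, since otherwise the bound is trivial.

Now cut $H_j$ into consecutive intervals of length
$$m=\big\lceil((3r+2)\log n/a_2)^{1/\tau}\big\rceil\le l,$$
the last possibly shorter. Let the $R_i$ be the sums over the odd-numbered intervals, or over the even-numbered ones.

Expand $\Psi^{2r}$ into at most $n^{2r}$ monomials. Factorize the expectation of each by at most $2r$ applications of (2.2). Then $\mathbb E\Psi^{2r}$ differs from its value for independent $R_i$ by at most
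$$Cn^{2r+2}e^{-a_2m^\tau}\le Cn^{-r},$$
uniformly in $y\ge1/2$. So (A.8) holds with the extra term $Cn^{-r}$.

By (A.7) and Minkowski's inequality, $\sum\mathbb ER_i^2\le Cl$ and $\sum\mathbb E|R_i|^q\le Clm^{q-1}$. Apply the resulting bound at $y/2$ to both parities. Combined with the trivial bound $\mathbb P(|Y_j|>y)\le C(n/y)^q$, this proves the general case.

Under (3.1), put $X_{i,0}=0$ and $X_{i,m}=\mathbb E(X_i\mid\varepsilon_{i-m+1},\dots,\varepsilon_i)$. Then
$$X_i=\sum_{m\ge1}(X_{i,m}-X_{i,m-1}),\qquad\|X_{i,m}-X_{i,m-1}\|_q\le Ce^{-a_2(m-1)^\tau}.$$
For fixed $m$ these differences are centered, and they are independent as $i$ runs through a residue class modulo $m$. Apply (A.8) to each of the $m$ classes with threshold $y/(2m^3)$, and sum over $m$. The thresholds add up to less than $y$, and the resulting series converge. This gives the bound with $\lambda=1$. ∎

We now prove (5.2). Note that
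$$l/b^2\le C(1+x)^2/k\le Ck^{-2\epsilon},\qquad n\lambda^{q-1}b^{-q}\le C\Theta,\qquad b^2\le Cn.$$
Choose $r\ge1/\epsilon$ so large that the last term in Lemma A.2 contributes $O(n^{-2})$ to both expectations in (5.2). This is possible because
$$\int_0^\infty y\min\big(n^{-r},(n/y)^q\big)\,dy=Cn^{2-r(1-2/q)}.$$
Integrating the tail bound gives
$$k\,\mathbb E\big[Y_j^2\mathbf 1(|Y_j|>b)\big]\le Cb^2\big\{k^{1-2\epsilon r}+n\lambda^{q-1}b^{-q}\big\}+Cn^{-1}\le Cb^2\Theta.$$
Similarly,
$$\mathbb E\big[|Y_j|^3\mathbf 1(|Y_j|\le b)\big]\le Cl^{3/2}+Cl\lambda^{q-1}\int_{\sqrt l}^by^{2-q}\,dy,$$
and $l^{3/2}\le Clb\Theta$.

If $q<3$, the last term is at most $Clb\,\lambda^{q-1}b^{2-q}\le Clb\Theta$. If $q\ge3$, the integral is at most $l^{(3-q)/2}\log n$. By (2.3), $\lambda_n^6\le Cl$, so $\lambda^{q-1}\log n\le Cl^{q/6}$. The last term is then at most $Cl^{5/2-q/3}\le Cl^{3/2}$. This proves (5.2). ∎
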